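\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfJ}{\mathbf{J}}

\title{Competition between coupled winner-take-all circuits:\\
corrected bounds with an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

Winner-take-all (WTA) circuits can compete over long distances if they share the
excitation that drives their inhibitory units. Rutishauser, Slotine and Douglas
(2012) gave bounds on the weights that were meant to guarantee stability and hard
competition in such a network. That statement is false: the bounds admit
exponentially growing activity, and they admit two permanent winners. We prove a
corrected statement by reducing the linearized network to one cubic polynomial.
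The new bounds hold for any number and size of WTAs and any undirected coupling
graph. They keep activity bounded and, among equilibria away from the switching
boundaries, make exactly the winning states stable. They are necessary already
for two WTAs. When the thresholds in the inhibitory loop are zero, we also find
the exact further condition for all trajectories to approach the equilibria
under every constant input. For all-to-all coupling with equal local and remote
weights, synchronization is more than twice as fast as the settling of a winner.
Finally, the published bounds do give global convergence to the equilibria if
the interconnect units are instantaneous and the loop thresholds are zero.

\section{Introduction}

In a WTA circuit, excitatory neurons compete through the inhibition that they
jointly recruit. Cortical inhibition has a short reach, which appears to confine
this competition to small volumes. Rutishauser, Slotine and Douglas (2012),
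hereafter RSD, proposed a way around the restriction. An excitatory interconnect
unit sums the activity of each local WTA and relays it to both local and remote
inhibitory units. Their main result is a set of bounds under which the single
and coupled circuits are claimed to be stable, with only one of two coupled WTAs
having a winner. The argument uses contraction analysis (Lohmiller \& Slotine,
1998). It combines earlier bounds for a WTA without an interconnect unit
(Rutishauser, Douglas, \& Slotine, 2011), a synchronization theorem, and a
theorem on combinations of contracting systems.

Several other lines of work bear on the problem. The stable activity patterns of
symmetric threshold-linear networks are determined by principal submatrices of
the weights (Hahnloser, Seung, \& Slotine, 2003), and strong mutual inhibition
forbids two units from being active together (Xie, Hahnloser, \& Seung, 2002).
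Slow or delayed inhibition can cause oscillations (Ermentrout, 1992), whose onset
can be found one eigenvalue of the weight matrix at a time (Marcus \&
Westervelt, 1989). Global convergence needs a separate argument, since it can
fail even when every linear piece of the dynamics is stable (Sab\u{a}u, 2026).
Seung, Richardson, Lagarias and Hopfield (1998) gave a Lyapunov function for
reciprocally connected excitatory and inhibitory populations, but the loop
through an interconnect unit is not reciprocal. The recent criterion of
Retnaraj, Betteti, Bullo and Cort\'es (2026) allows such loops. It yields a
unique equilibrium, however, whereas a hard WTA can have several.

In this paper we show that the result of RSD cannot be proved as stated, because
it has explicit counterexamples. We are not aware of an earlier correction. We
then give a short proof of a corrected result for the same circuit
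(Theorem~\ref{thm:main}), and show what the original bounds do guarantee for the
reduced circuit from which they were derived (Theorem~\ref{thm:fast}). No result
of RSD or of contraction theory is used.

\section{Results}

The central observation is that all inhibition, local or remote, passes through
the same two first-order lags. The coupling therefore enters the linearized
dynamics through a single symmetric matrix. One WTA, two WTAs and arbitrary
networks can then be treated together.

\subsection{Connectivity and dynamics}

Consider finitely many WTAs on the vertices of an undirected graph, and write
$k\sim m$ if WTAs $k$ and $m$ are coupled. Each WTA $m$ has one or more
excitatory units, an interconnect unit $v_m$ and an inhibitory unit $u_m$. The
excitatory unit $x_i$ belongs to WTA $m(i)$. With $f(z)=\max(0,z)$, the model of
RSD is
\begin{equation}
\begin{aligned}
\dot x_i+x_i&=f\big(I_i+\alpha x_i-\beta_1u_{m(i)}\big),\\
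\dot v_m+v_m&=f\Big(\beta_2\sum_{m(i)=m}x_i-T_v\Big),\\
\dot u_m+u_m&=f\Big(\beta_3v_m+\beta_4\sum_{k\sim m}v_k-T_u\Big).
\end{aligned}
\label{eq:model}
\end{equation}
As in their stability analysis, time constants and leaks equal $1$. Throughout,
$\alpha>1$, the other weights are positive, and $T_u,T_v\ge0$. The inputs $I_i$
are real constants into which the excitatory thresholds have been absorbed.
Thus \emph{zero thresholds} will mean only that $T_u=T_v=0$. Rates start
nonnegative, and so remain nonnegative.

The local and remote loop gains are
\[
\beta=\beta_1\beta_2\beta_3,\qquad \gamma=\beta_1\beta_2\beta_4 .
\]
We collect them in a symmetric matrix $\bfB$, with largest eigenvalue $\rho$:
\[
B_{ij}=\begin{cases}
\beta&\text{if } m(i)=m(j),\\
\gamma&\text{if } m(i)\sim m(j),\\
0&\text{otherwise.}
\end{cases}
\]
Two distinct excitatory units \emph{compete} if $B_{ij}>0$. The \emph{minimal
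pair} consists of two coupled WTAs with one excitatory unit each and zero
thresholds.

\subsection{Failure of the published bounds}

The bounds of RSD (Section 3.3.3 of the arXiv version) are
\begin{equation}
1<\alpha<2\sqrt\beta,\qquad 0<\beta<1,\qquad 0<\beta_4<1-\frac\alpha2 .
\label{eq:old}
\end{equation}

First, they do not imply stability. Take one WTA with one excitatory unit, input
$1$, zero thresholds, $\alpha=11/6$, $\beta_1=\beta_2=1$ and $\beta_3=8/9$.
Substitution shows that
\begin{equation}
(x,v,u)=(18,18,16)+\varepsilon e^{t/3}(4,3,2)
\label{eq:blowup}
\end{equation}
is a solution for every $\varepsilon>0$. If instead $\beta_3=31/36$ and
$\beta_4=1/36$, two copies of \eqref{eq:blowup} solve the equations of the
minimal pair. Both examples satisfy \eqref{eq:old}, since $\alpha^2=121/36$,
$4\beta\ge124/36$ and $1-\alpha/2=1/12$. The error arises where RSD replace the
interconnect unit by its steady-state value. That step preserves the equilibria
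but not their stability.

Second, they do not imply hard competition. An equilibrium of the minimal pair
with $x_1>0=x_2$ requires
\begin{equation}
(\beta+1-\alpha)x_1=I_1,\qquad \gamma x_1\ge I_2 .
\label{eq:single}
\end{equation}
Take $\alpha=1.2$, $\beta_1=2$, $\beta_2=3$, $\beta_3=0.1$ and $\beta_4=0.05$,
which satisfy \eqref{eq:old}. Then \eqref{eq:single} requires
$I_2\le\frac34I_1$. For positive inputs with $\frac34<I_2/I_1<\frac43$, both WTAs
therefore have a winner at every equilibrium.

Third, no choice of bounds gives both hard competition and global contraction.
With equal inputs, a single-winner equilibrium of the minimal pair has a mirror
image, while a globally contracting system has at most one equilibrium. What can
be asked, as in Rutishauser et al.\ (2011), is that winning states be stable and
that the other equilibria not be.

\subsection{Stability analysis}

We replace \eqref{eq:old} by
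\begin{equation}
1<\alpha<\frac32,\qquad \alpha-1<\beta<2(2-\alpha)^2,\qquad
\gamma>\beta+1-\alpha .
\label{eq:new}
\end{equation}
The analysis has four steps: i) identify the stable equilibria, ii) synchronize
the inhibitory units, iii) bound all trajectories, and iv) decide when they
converge. The first two steps take the place of the argument of RSD, which works
with the Jacobian for a fixed set of active units. The last two deal with
trajectories along which that set changes.

\subsubsection{Stability of winners}
\label{sec:local}

Call an equilibrium \emph{regular} if no argument of $f$ in \eqref{eq:model}
vanishes there. Units $u_m$ or $v_m$ whose threshold is zero are exempt from this
requirement, because they respond linearly to nonnegative rates. Near a regular
equilibrium the dynamics are affine, with a Jacobian $\bfJ$. If all eigenvalues
of $\bfJ$ have negative real part, the equilibrium is locally exponentially
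stable. Otherwise it attracts only a set of initial states of measure zero (see
Appendix).

Unit $i$ is \emph{active} if $x_i>0$. A \emph{winning state} is a regular
equilibrium at which no two active units compete, and $u_m,v_m>0$ in every WTA
that has an active unit. The last condition is automatic for zero thresholds.

Fix a regular equilibrium with active set $S$, and let $l^u_m,l^v_m\in\{0,1\}$ be
the slopes of $f$ at $u_m,v_m$. Consider an eigenvector of $\bfJ$ with eigenvalue
$s\ne-1$. Its components at inactive excitatory units vanish. Its $v$ and $u$
components are determined in turn by its components $\xi$ on $S$, each with a
factor $1/(s+1)$. Eliminating them leaves
\[
(s+1-\alpha)(s+1)^2\,\xi+\tilde\bfB\xi=0,\qquad
\tilde B_{ij}=l^u_{m(i)}B_{ij}\,l^v_{m(j)}\quad(i,j\in S).
\]
Apart from $-1$, the eigenvalues of $\bfJ$ are therefore exactly the roots of
\begin{equation}
\begin{aligned}
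p_b(s)&=(s+1-\alpha)(s+1)^2+b\\
&=s^3+(3-\alpha)s^2+(3-2\alpha)s+(b+1-\alpha),
\end{aligned}
\label{eq:cubic}
\end{equation}
where $b$ runs over the eigenvalues of $\tilde\bfB$. For real $b$, the
Routh--Hurwitz criterion says that all three roots have negative real part if
and only if
\begin{equation}
\alpha<\frac32\quad\text{and}\quad \alpha-1<b<2(2-\alpha)^2 .
\label{eq:window}
\end{equation}

Now assume \eqref{eq:new}. There are three cases.
\begin{itemize}
\item At a winning state, $\tilde\bfB$ is $\beta$ times the identity, so
\eqref{eq:window} holds.
\item If a WTA with an active unit has $u_m=0$ or $v_m=0$, then $l^u_ml^v_m=0$.
So $\tilde\bfB$ has a zero row or column, and its eigenvalue $0$ violates
\eqref{eq:window}.
\item Otherwise $\tilde\bfB$ is a principal submatrix of $\bfB$, and two active
units $i,j$ compete. The vector with entries $1$ at $i$, $-1$ at $j$ and $0$
elsewhere has Rayleigh quotient $\beta-B_{ij}<\alpha-1$. So the least eigenvalue
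of $\tilde\bfB$ violates \eqref{eq:window}.
\end{itemize}
Hence the stable regular equilibria are exactly the winning states. This gives
both local stability and hard competition, for every coupling graph.

For zero thresholds and positive inputs, a winning state is easy to construct.
Select a unit with the largest input, discard its competitors, and repeat with
the remaining units. Put $x_i=I_i/(\beta+1-\alpha)$ for the selected units and
$x_j=0$ for the others, and give $v,u$ their steady values. A unit $j$ discarded
by $i$ receives inhibition at least $\min(\beta,\gamma)x_i>I_i\ge I_j$, so this is
a regular equilibrium.

The bounds \eqref{eq:new} are also necessary. Suppose that the minimal pair with
equal positive inputs has an asymptotically stable equilibrium with exactly one
active unit. By \eqref{eq:single}, $\gamma\ge\beta+1-\alpha>0$. Equality would
place this equilibrium on a segment of equilibria, $x_1+x_2=I_1/\gamma$. So
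$\gamma>\beta+1-\alpha$ and the equilibrium is regular. Then \eqref{eq:window}
with $b=\beta$ gives the remaining bounds.

\subsubsection{Synchronizing the inhibitory units}

Suppose that the coupling is all-to-all and $\beta_3=\beta_4$. All inhibitory
units then have the same right-hand side in \eqref{eq:model}. Subtracting two of
their equations gives
\begin{equation}
u_m(t)-u_k(t)=e^{-t}\big(u_m(0)-u_k(0)\big),
\label{eq:sync}
\end{equation}
whatever the inputs and thresholds.

For unequal weights, RSD use synchrony in a weaker sense: the differences
$u_m-u_k$ and $v_m-v_k$ tend to constants. This holds along every convergent
trajectory, on any graph. In particular, under \eqref{eq:new} it holds near every
winning state.

\subsubsection{Boundedness}
\label{sec:bounded}

This step needs only $\alpha<3/2$ and $\beta>\alpha-1$. Define filtered copies of
the vector $x$ by
\begin{equation}
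\dot q+q=x,\qquad \dot w+w=q,\qquad q(0)=w(0)=0 .
\label{eq:filters}
\end{equation}
Fix a unit $i$ in WTA $m$, and let $X(t)=\max_{[0,t]}x_i$. Then
$0\le q_i,w_i\le X$. Since $f(z)\ge z$ and all rates are nonnegative, integrating
\eqref{eq:model} gives $v_m\ge\beta_2q_i-T_v$ and then
$u_m\ge\beta_2\beta_3w_i-\beta_3T_v-T_u$. Choose $b$ with
$\alpha-1<b<\min(\beta,\frac12)$. For some constant $C\ge0$,
\[
\dot x_i+x_i\le f(C+\alpha x_i-bw_i).
\]
Put $L=x_i-b(q_i+w_i)$. Whenever $L\ge0$, this argument of $f$ is nonnegative,
so
\[
\dot L\le C+(\alpha-1)x_i-bw_i-b(x_i-w_i)
=C-(b+1-\alpha)x_i\le C-(b+1-\alpha)L .
\]
Thus $L$ never exceeds $K=\max\{x_i(0),\,C/(b+1-\alpha)\}$. It follows that
$X\le K+2bX$, that is, $X\le K/(1-2b)$. So $x$ is bounded, and with it $v$ and
$u$.

\subsubsection{Global convergence}
\label{sec:global}

In this step we assume \eqref{eq:new} and zero thresholds. The method is that of
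Popov-type multipliers (Popov, 1961; Zames \& Falb, 1968), which Danciu and
R\u{a}svan (2000) applied to neural networks with several equilibria. Here it
amounts to integration by parts.

Along a bounded trajectory $\dot x$ is bounded and Lipschitz, so $\ddot x$ exists
almost everywhere. Write $F\simeq G$ if $\int_0^t(F-G)$ is bounded for $t\ge0$.
In particular, the derivative of a bounded Lipschitz function is $\simeq0$.

Let $h_i=\beta_1u_{m(i)}$ be the inhibition received by unit $i$. The amount that
rectification adds to the net input of the excitatory units is
\[
d=\dot x-(\alpha-1)x+h-I\ge0 .
\]
Wherever $d_i>0$, unit $i$ decays freely, so $\dot x_i=-x_i\le0$ and
$\ddot x_i=x_i\ge0$. For any constant $c\ge0$ we therefore have, almost
everywhere,
\begin{equation}
0\le d\cdot(\ddot x-c\dot x)\simeq(\alpha-1-c)|\dot x|^2-(\dot h+ch)\cdot\dot x .
\label{eq:key}
\end{equation}
The second relation uses $x\cdot\ddot x\simeq-|\dot x|^2$ and
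$h\cdot\ddot x\simeq-\dot h\cdot\dot x$, and drops the derivatives
$\dot x\cdot\ddot x$, $x\cdot\dot x$, $I\cdot\dot x$ and $I\cdot\ddot x$.

With zero thresholds, $\ddot h+2\dot h+h=\bfB x$. By \eqref{eq:filters}, $\bfB w$
solves the same equation, so $h-\bfB w$ and its derivative decay exponentially.
Put $y=\dot w$. Then $x=w+2y+\dot y$ and $\dot x=y+2\dot y+\ddot y$, and
$w,y,\dot y,\ddot y$ are bounded. Because $\bfB$ is symmetric,
\[
h\cdot\dot x\simeq-\bfB y\cdot x\simeq-2\,y\cdot\bfB y,\qquad
\dot h\cdot\dot x\simeq\bfB y\cdot\dot x\simeq y\cdot\bfB y-\dot y\cdot\bfB\dot y .
\]
Take $c=\alpha/2$, and write $\delta=2-\alpha$ and $Q=(\alpha-1)|y|^2+|\dot y|^2$.
Integrating \eqref{eq:key} gives
\begin{equation}
\frac\delta2\int_0^t|\dot x|^2
\le\int_0^t\big((\alpha-1)\,y\cdot\bfB y+\dot y\cdot\bfB\dot y\big)+O(1)
\le\rho\int_0^tQ+O(1).
\label{eq:upper}
\end{equation}
On the other hand, $y\cdot\ddot y\simeq-|\dot y|^2$ and $\alpha-1=1-\delta$ let us
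complete a square:
\begin{equation}
|\dot x|^2\simeq|y|^2+2|\dot y|^2+|\ddot y|^2
\simeq4\delta Q+|\ddot y+(2\delta-1)y|^2 .
\label{eq:square}
\end{equation}
Together, \eqref{eq:upper} and \eqref{eq:square} show that
$(2\delta^2-\rho)\int_0^t|\dot x|^2$ is bounded above. Suppose that
\begin{equation}
\rho<2(2-\alpha)^2 .
\label{eq:global}
\end{equation}
Then $\dot x$ is square integrable and Lipschitz, so $\dot x\to0$.
Differentiating the linear equations for $v$ and $u$ gives $\dot v\to0$ and then
$\dot u\to0$. Every limit point of the trajectory is therefore an equilibrium.

For generic inputs we can say more. An equilibrium with active set $S$ satisfies
the linear system $\bfB_Sx_S-(\alpha-1)x_S=I_S$, where subscripts denote
restriction to $S$. If this system is singular, it confines $I$ to a hyperplane.
Otherwise it determines the equilibrium, which is regular unless
$I_j=(\bfB x)_j$ for some $j\notin S$. That is again a hyperplane, because $x$ is
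linear in $I_S$. Outside finitely many hyperplanes, the equilibria are thus
finite in number and regular. Each trajectory then converges to one of them,
since its limit set is connected. By Section~\ref{sec:local}, the limit is a
winning state for almost every initial state.

Condition \eqref{eq:global} cannot be weakened. Suppose that it fails, and take
as input $I$ a nonnegative eigenvector of $\bfB$ for $\rho$, which exists by the
Perron--Frobenius theorem. Let $\bar v,\bar u$ be the steady values of $v,u$ when
$x=I$. Then $(x,v,u)=(\theta I,\eta\bar v,\zeta\bar u)$ solves \eqref{eq:model}
whenever the nonnegative scalars $\theta,\eta,\zeta$ solve
\[
\dot\theta+\theta=f(1+\alpha\theta-\rho\zeta),\qquad
\dot\eta+\eta=\theta,\qquad \dot\zeta+\zeta=\eta .
\]
This is a one-unit WTA with loop gain $\rho$. Its only equilibrium,
$\theta=\eta=\zeta=1/(\rho+1-\alpha)$, is regular and violates \eqref{eq:window}.
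Almost all of its trajectories therefore fail to converge to that equilibrium.
Being bounded, they have limit points that are not equilibria, and the same holds
for the corresponding trajectories of the network.

\subsubsection{Summary of boundary conditions}

We have proved the following.

\begin{theorem}
\label{thm:main}
Consider \eqref{eq:model} with any number and size of WTAs, any undirected
coupling graph, constant inputs and nonnegative initial rates. Suppose that
\[
1<\alpha<\tfrac32,\qquad
\alpha-1<\beta_1\beta_2\beta_3<2(2-\alpha)^2,\qquad
\beta_1\beta_2(\beta_3-\beta_4)<\alpha-1 .
\]
\begin{enumerate}
\item[(a)] Every trajectory is bounded.
\item[(b)] Every winning state is locally exponentially stable. Every other
regular equilibrium attracts a set of measure zero. For zero thresholds and
positive inputs, there is a winning state in which a unit with the largest input
is active.
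\item[(c)] For all-to-all coupling with $\beta_3=\beta_4$, the differences between
inhibitory units decay as $e^{-t}$.
\item[(d)] For zero thresholds, all trajectories approach the set of equilibria
for all inputs if and only if $\rho<2(2-\alpha)^2$. In that case, for inputs
outside finitely many hyperplanes, almost every trajectory converges
exponentially to a winning state.
\end{enumerate}
Conversely, for $\alpha>1$ the displayed bounds are necessary for the minimal
pair with equal positive inputs to have an asymptotically stable equilibrium with
exactly one active unit.
\end{theorem}

Part (b) covers both full and partial competition. With all-to-all coupling, a
winning state has at most one active unit in the whole network. In a chain of
three WTAs, the two ends may have winners together, but a winner in the middle
excludes both.

\subsection{Speed of winner selection}

Assume \eqref{eq:new}, and consider a winning state with at least one active
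unit. Its local contraction rate $\lambda_c$ is minus the largest real part of an
eigenvalue of $\bfJ$. Since $p_\beta(-1)=\beta>0$, one root of $p_\beta$ lies below
$-1$. The three roots sum to $\alpha-3$, so the other two sum to more than
$\alpha-2$. Hence
\begin{equation}
\lambda_c<1-\frac\alpha2<\frac12 .
\label{eq:rate}
\end{equation}
The rate $1-\alpha/2$ given by RSD is thus a strict upper bound. For all-to-all
coupling with $\beta_3=\beta_4$, the synchronization rate is $1$ by
\eqref{eq:sync}, which is more than twice $\lambda_c$.

The restriction to equal weights matters. Near a winning state of the minimal
pair with $x_1$ active, the conditions $x_2=v_2=0$ and $u_2=(\beta_4/\beta_3)u_1$
are preserved by the dynamics. If $\beta_3\ne\beta_4$, then $u_1-u_2$ is a nonzero
multiple of $u_1$ along these trajectories, and settles no faster than the
winning WTA does.

\subsection{Instantaneous interconnect units}

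RSD derive their single-WTA bounds from the reduced circuit in which the
interconnect unit has no lag. We now treat networks of such circuits. Take zero
thresholds, and replace the second line of \eqref{eq:model} by
$v_m=\beta_2\sum_{m(i)=m}x_i$. Assume only that $1<\alpha<2$ and
$\beta>\alpha-1$. Both follow from \eqref{eq:old}, because
$\alpha^2/4\ge\alpha-1$. Each step above becomes shorter.

In Section~\ref{sec:local}, the cubic becomes
\[
(s+1-\alpha)(s+1)+b=s^2+(2-\alpha)s+(b+1-\alpha),
\]
so \eqref{eq:window} becomes $b>\alpha-1$. The three cases are unchanged,
provided that $\gamma>\beta+1-\alpha$. If $\alpha^2<4b$, both roots have real part
$\alpha/2-1$.

In Section~\ref{sec:bounded}, we now have $\beta_1u_m\ge\beta q_i$. Take
$\alpha-1<b<\min(\beta,1)$ and $L=x_i-bq_i$. Whenever $L\ge0$,
\[
\dot L\le C+(\alpha-1)x_i-bq_i-b(x_i-q_i)\le C-(b+1-\alpha)L .
\]
Hence $X\le K+bX$, and the trajectory is bounded.

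In Section~\ref{sec:global}, take $c=1$ in \eqref{eq:key}. Now
$(\dot h+h)\cdot\dot x=\bfB x\cdot\dot x\simeq0$, so
$(2-\alpha)\int_0^\infty|\dot x|^2$ is finite with no condition on $\rho$. The
equilibria, and hence the argument for generic inputs, are the same as before.
This proves the following.

\begin{theorem}
\label{thm:fast}
Let the interconnect units be instantaneous and the thresholds zero, with
constant inputs and nonnegative initial rates. Suppose that $1<\alpha<2$ and
$\beta>\alpha-1$, as is the case under the published bounds \eqref{eq:old}. Then,
for any number and size of WTAs, any undirected graph and any $\beta_4>0$, every
trajectory is bounded and approaches the set of equilibria. For inputs outside
finitely many hyperplanes, it converges exponentially to one equilibrium. If in
addition $\gamma>\beta+1-\alpha$, that equilibrium is a winning state for almost
every initial state. When $\alpha<2\sqrt\beta$, a winning state with an active
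unit has local contraction rate $1-\alpha/2$.
\end{theorem}

The added bound on $\gamma$ cannot be omitted, because \eqref{eq:single} holds in
the reduced circuit too. For a single WTA, the quadratic appears in Rutishauser
et al.\ (2011), and the convergence argument is a variant of that of Seung et
al.\ (1998).

\subsection{Numerical examples}

The simulations of RSD use $\alpha=1.2$, $\beta=\gamma=0.6$ and zero thresholds.
These values satisfy \eqref{eq:new}, since $0.2<0.6<1.28$ and $0.6>0.4$.
Theorem~\ref{thm:main} therefore accounts for the stable winners and the partial
competition that they observed. The roots of \eqref{eq:cubic} give
$\lambda_c\approx0.11$, compared with $1-\alpha/2=0.4$.

For the minimal pair with these weights, $\rho=1.2<1.28$, so convergence is
global. For two WTAs with two excitatory units each, $\rho=2.4$. Some
trajectories then fail to settle when the four inputs are equal and positive. The
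ones constructed above start with four equal excitatory rates, and so do not
conflict with the reported simulations.

\section{Discussion}

The mechanism proposed by RSD works, but in a different range of parameters than
they stated. The interconnect unit adds a lag, which limits both the
self-excitation and the inhibitory gain. Hard competition requires a minimum
strength of remote coupling. Boundedness and local stability of winning states
require no upper limit on that coupling.

The argument that replaces theirs consists of one cubic, one Rayleigh quotient
and one subtraction. It needs no choice of metric, no synchronization or
combination theorem, and no bounds imported from another circuit. The same cubic
also explains the effect of network size. A settled winner experiences only the
gain $\beta$, so its stability does not depend on size. Units that are active
together can experience a gain as large as $\rho$, and global convergence is lost
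exactly when that gain reaches the upper limit in \eqref{eq:window}.

Some questions remain outside these results. We have proved global convergence
only for zero thresholds, and have not classified equilibria that are not
regular. When \eqref{eq:global} fails, we have not determined whether the
nonconvergent trajectories can fill a set of positive measure. Apart from the
instantaneous limit, we have not treated unequal time constants.

\section{Appendix: Linear stability}

The Routh--Hurwitz criterion for a real cubic $s^3+a_2s^2+a_1s+a_0$ states that
all roots have negative real part if and only if $a_0,a_1,a_2>0$ and
$a_2a_1>a_0$. For \eqref{eq:cubic}, $a_2a_1-a_0=2(2-\alpha)^2-b$, which gives
\eqref{eq:window}. We also used the following standard fact.

\begin{lemma}
Let a globally Lipschitz vector field on $\mathbb R^N$ leave the nonnegative
orthant forward invariant. Suppose that, within the orthant, it equals
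$\bfJ(z-z^*)$ near an equilibrium $z^*$. For trajectories in the orthant,
convergence to $z^*$ is always exponential. If all eigenvalues of $\bfJ$ have
negative real part, $z^*$ is locally exponentially stable. Otherwise the initial
states that converge to $z^*$ have Lebesgue measure zero, so $z^*$ is not
asymptotically stable.
\end{lemma}

\begin{proof}
The stability statement is that of the linear system. A trajectory that converges
to $z^*$ obeys the linear equation from some integer time $k$ onward. At that time
it must lie in $z^*+E$, where $E$ is the stable subspace of $\bfJ$, so it
converges exponentially. If some eigenvalue has nonnegative real part, $E$ is a
proper subspace and has measure zero. The time-$(-k)$ map of the flow is
Lipschitz, so it carries $z^*+E$ to a set of measure zero. The union of these
sets over $k$ contains every initial state that converges to $z^*$.
\end{proof}

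\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}
\setlength{\itemsep}{0pt}}

\item Danciu, D., \& R\u{a}svan, V. (2000). On Popov-type stability criteria for
neural networks. \emph{Electronic Journal of Qualitative Theory of Differential
Equations}, Proceedings of the 6th Colloquium.

\item Ermentrout, B. (1992). Complex dynamics in winner-take-all neural nets with
slow inhibition. \emph{Neural Networks, 5}, 415--431.

\item Hahnloser, R. H. R., Seung, H. S., \& Slotine, J.-J. (2003). Permitted and
forbidden sets in symmetric threshold-linear networks. \emph{Neural Computation,
15}, 621--638.

\item Lohmiller, W., \& Slotine, J.-J. (1998). On contraction analysis for
non-linear systems. \emph{Automatica, 34}, 683--696.

\item Marcus, C. M., \& Westervelt, R. M. (1989). Stability of analog neural
networks with delay. \emph{Physical Review A, 39}, 347--359.

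\item Popov, V. M. (1961). Absolute stability of nonlinear systems of automatic
control. \emph{Automation and Remote Control, 22}, 857--875.

\item Retnaraj, W., Betteti, S., Bullo, F., \& Cort\'es, J. (2026). Global
stability certificates for asymmetric firing-rate networks. arXiv:2612.15707.

\item Rutishauser, U., Douglas, R. J., \& Slotine, J.-J. (2011). Collective
stability of networks of winner-take-all circuits. \emph{Neural Computation, 23},
735--773. arXiv:1105.3106.

\item Rutishauser, U., Slotine, J.-J., \& Douglas, R. J. (2012). Competition
through selective inhibitory synchrony. \emph{Neural Computation, 24},
2033--2052. arXiv:1201.2845.

\item Sab\u{a}u, \c{S}. (2026). A counterexample to a conjecture on the global
exponential stability of linear-threshold networks. arXiv:2612.10134.

\item Seung, H. S., Richardson, T. J., Lagarias, J. C., \& Hopfield, J. J. (1998).
Minimax and Hamiltonian dynamics of excitatory-inhibitory networks.
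\emph{Advances in Neural Information Processing Systems, 10}, 329--335.

\item Xie, X., Hahnloser, R. H. R., \& Seung, H. S. (2002). Selectively grouping
neurons in recurrent networks of lateral inhibition. \emph{Neural Computation,
14}, 2627--2646.

\item Zames, G., \& Falb, P. L. (1968). Stability conditions for systems with
monotone and slope-restricted nonlinearities. \emph{SIAM Journal on Control, 6},
89--108.

\end{list}

\end{document}
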